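# Commutators determine the degree of every group of quantum observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entangling measurements on a few copies of a quantum state can reduce the cost of learning it exponentially. The standard example is the Weyl–Heisenberg group in local dimension $d$, which becomes easy with $d$ copies. We determine when this happens for an arbitrary finite group $G$ of unitaries. For fixed $c$, the expectation values of all elements of $G$ can be learned sample-efficiently with $c$-copy measurements if and only if, for every state $\sigma$, one of the first $c$ moments of $\operatorname{tr}(\sigma\,aba^\dagger b^\dagger)$ is at least inverse polynomial. Here $a$ and $b$ are random elements of $G$. Few-copy learnability is therefore equivalent to an averaged form of the Weyl commutation relations. Nothing is assumed about the structure of the group, its irreducibility, or the unknown state. For tensor-product strings over an arbitrary alphabet of unitaries we obtain an exact converse: finite degree forces the Weyl relations themselves.

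## Introduction

Learning about a quantum system means preparing and measuring it many times. The number of preparations, or *sample complexity*, depends on what we want to know and on how many copies we can measure together. Shadow tomography [2, 3] estimates exponentially many observables from polynomially many samples, but entangles a growing number of copies. Classical shadows [4] use one copy at a time, but cover fewer observables.

Pauli strings lie between these extremes. They require exponentially many single-copy measurements, while Bell measurements on two copies reveal all their amplitudes efficiently [5, 6]. Other tasks stay hard for any prescribed number of copies [7]. Nöller, Tran, Gachechiladze and Kueng [1] call the number of copies at which a task becomes efficient its *degree*. They show that amplitude estimation for Weyl–Heisenberg strings has degree $d$ whenever $4\nmid d$. Ye, Liu and Deng [8] obtain a parallel hierarchy for nonlinear functions of the state.

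The efficient protocols of [1, 5] rest on one fact: the observables commute up to roots of unity, so suitable tensor powers commute. This raises two questions. Is such a relation necessary? And can the degree be read off from the observables?

King, Wan and McClean [9] showed that two finite-order unitaries that commute exactly after a tensor extension are direct sums of displacement operators. They asked whether other learning primitives exist. Their theorem concerns that one technique, and does not constrain general adaptive protocols. Chen, Gong and Ye [10] characterize the complexity of sets of Pauli strings by a minimax problem over measurements. Chen, Gong and Zhou [11] treat general observables in the high-precision regime.

We answer both questions for every finite group of observables, by a formula that involves no optimization over measurements. The lower bound covers all adaptive protocols. The upper bound is a single construction that works for every group and also recovers phases.

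**Borrowed tools.** We use many-versus-one testing as in [1, 6, 10], and Fourier sampling on tensor powers as in work on hidden subgroup problems [14, 15]. Subtracting a hypothesis state and updating it by multiplicative weights follows [9, 12, 13].

**Outline.** Section 1 states the results. Section 2 introduces the commutator operator and a flattening map, on which both bounds rely. Section 3 proves hardness, and Section 4 gives the protocol. The Appendix contains the deferred proofs.

## 1. Summary of results

**Task 1 (Amplitude estimation).** Let $\mathcal U$ be a finite set of unitaries on $\mathcal H=\mathbb C^D$. Given copies of an arbitrary unknown state $\rho$, estimate $|\operatorname{tr}(g\rho)|$ to within $\varepsilon$ for all $g\in\mathcal U$, with probability at least $2/3$.

**Definition 1.** In each round, a *$c$-copy protocol* applies a finite POVM to at most $c$ fresh copies. The POVM may depend on all earlier outcomes, and only classical information passes between rounds. Let $N_c(\mathcal U,\varepsilon)$ be the least positive number of copies with which such a protocol solves Task 1.

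**Definition 2.** A sequence $\mathcal U_n$ with $\log(D_n|\mathcal U_n|)\le\operatorname{poly}(n)$ is *$c$-copy efficient* if $N_c(\mathcal U_n,\varepsilon)\le\operatorname{poly}(n,1/\varepsilon)$, and *$c$-copy hard* otherwise. Its *degree* is the least constant $c$ for which it is efficient, or $\infty$ if there is none.

Unlike [1], we count only samples and place no bound on computation.

Let $G\subset\mathrm U(D)$ be a finite group. Let $u=aba^\dagger b^\dagger$ be the commutator of two independent uniform elements of $G$. Define

$$
m_k(\sigma)=\mathbb E\big[\operatorname{tr}(\sigma u)^k\big],\qquad
\kappa_c=\min_\sigma\max_{1\le k\le c}m_k(\sigma),\qquad
\lambda=\min_\sigma\mathbb E\,|\operatorname{tr}(\sigma u)|^2 ,
$$

where $\sigma$ ranges over all states. By Lemma 1 below, $m_k(\sigma)\in(0,1]$. It equals $1$ for all $\sigma$ exactly when every commutator is a scalar $k$-th root of unity. Cauchy–Schwarz gives $\lambda\ge\kappa_c^2$.

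**Result 1.** *For every finite group $G\subset\mathrm U(D)$ and every $c\ge1$:*

*(i) For $0<\varepsilon\le1$, a $c$-copy protocol estimates all values $\operatorname{tr}(g\rho)$, including their phases, to within $\varepsilon$ with probability $2/3$, using*
$$\big(2/(\varepsilon\kappa_c)\big)^{O(c)}\log^3(2D|G|)\quad\text{copies}.$$

*(ii) Amplitude estimation obeys*
$$
N_c\big(G,\tfrac1{30}\big)\ge\frac{\lambda^{-1/8}}{70\cdot2^c},\qquad
N_c\big(G,\tfrac\lambda{30}\big)\ge\frac{\lambda^{3c}\,\kappa_c^{-1/12}}{70\cdot2^c}.
$$
*If a state $\sigma$ commutes with $G$, the second bound also holds at precision $1/30$, with $\max_{k\le c}m_k(\sigma)$ in place of $\kappa_c$.*

*Consequently, for any sequence of groups as in Definition 2,*
$$
\operatorname{degree}(G_n)=\min\{c:\ \kappa_c(G_n)\ge1/\operatorname{poly}(n)\}.
$$

To obtain the last formula, suppose that $G_n$ is $c$-copy efficient. The first bound in (ii) forces $\lambda\ge1/\operatorname{poly}(n)$. Precision $\lambda/30$ then costs only polynomially many copies, so the second bound forces $\kappa_c\ge1/\operatorname{poly}(n)$. The converse is (i).

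Four examples illustrate the formula. The dimension counts in them use Lemma 1(a).

1. **Weyl–Heisenberg strings on $n$ qudits.** Here $\lambda=1$ and $m_k=(\gcd(k,d)/d)^{2n}$ for every state. The degree is $d$, with exponential hardness at constant precision below $d$ copies. This includes the case $4\mid d$ left open in [1].

2. **The $n$-qubit Clifford group.** The representation $g\otimes\bar g$ has two irreducible components, of dimensions $1$ and $D^2-1$. Hence $\lambda=1/(D^2-1)$, and polynomial sample complexity requires $c\ge n/4-O(\log n)$.

3. **Permuted blocks.** Take $L=\operatorname{poly}(n)$ independent Weyl–Heisenberg blocks and all permutations of the blocks. Commutators need no longer be scalar. However, $d$ copies lie in a common block with probability at least $L^{1-d}$, and that subspace splits into representations of dimension at most $L$. So $\kappa_d\ge L^{-d-1}$, and the degree is still $d$.

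4. **Conjugate blocks.** For $d\ge3$, take the matrices $W\oplus\bar W$, with $W$ as in Example 1, together with the swap of the blocks. This group is irreducible, and $m_2(I/D)\ge1/8$ because the operators $W\otimes\bar W$ commute. Its degree is nevertheless $d$, since states in one block reproduce Example 1. The minimum defining $\kappa_c$ must therefore include states that do not commute with $G$.

For strings of single-site operators, no group structure is needed, and the Weyl relations must hold exactly.

**Result 2.** *Let $\mathcal A$ be a fixed finite set of unitaries containing $I$. Let $d$ be the least $k\ge1$ such that all commutators of elements of $\mathcal A$ are scalar $k$-th roots of unity, with $d=\infty$ if there is no such $k$. Then $\mathcal A^{\otimes n}$ has degree $d$. For each fixed $c<d$, it requires $2^{\Omega(n)}$ copies at precision $1/30$.*

## 2. Preliminaries and notation

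### Notation

A bar denotes entrywise complex conjugation. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norms. The law of the random commutator $u$ is invariant under inversion and under conjugation by $G$.

For a state $\tau$, put $|\Omega_\tau\rangle=(\tau^{1/2}\otimes I)\sum_i|ii\rangle$. Then
$$
\operatorname{tr}_2\big[(I\otimes\bar B)|\Omega_\tau\rangle\langle\Omega_\tau|\big]=\tau^{1/2}B^\dagger\tau^{1/2}. \tag{1}
$$

### The commutator operator

Let $R$ be a unitary representation of $G$, with isotypic projectors $\Pi_\nu$ and irreducible dimensions $d_\nu$. Set
$$J_R=\sum_\nu\Pi_\nu/d_\nu,\qquad C_R=\mathbb E\,R(u).$$
For $R(g)=g^{\otimes k}$ we write $C_k$, so that $m_k(\sigma)=\operatorname{tr}(C_k\sigma^{\otimes k})$.

**Lemma 1.**

*(a) $C_R=J_R^2$.*

*(b) Let $R=A\otimes B$, where $B$ may be trivial, and let $\xi$ be a state with marginals $\xi^A,\xi^B$. Then*
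$$
\mathbb E_g\big|\operatorname{tr}[\xi\,(A(g)\otimes B(g)^\dagger)]\big|^2\le\operatorname{tr}[J_R(\xi^A\otimes\xi^B)]\le\big(\operatorname{tr}[C_R(\xi^A\otimes\xi^B)]\big)^{1/2}.
$$

*(c) There is a POVM $\{M_s\}$, and there are weights $|f_g(s)|\le1$, such that $\sum_sf_g(s)M_s=C_RR(g)$ for all $g\in G$.*

*Parts (a) and (b) also hold for compact groups.*

*Proof.* (a) This is Frobenius's classical formula. In an irreducible representation with dimension $d$ and character $\chi$, Schur orthogonality [16] gives $\mathbb E_aR(aba^\dagger)=\chi(b)I/d$ and $\mathbb E_b\chi(b)R(b)^\dagger=I/d$.

(b) Let $S=\mathbb E_gR(g)\otimes R(g)^\dagger$. By Schur orthogonality, $S$ vanishes on pairs of inequivalent irreducible components and acts as $\mathrm{SWAP}/d_\nu$ on pairs of type $\nu$. Hence $S\le J_R\otimes I$.

Place two copies of $\xi$ on systems $AB$ and $A'B'$. The left side of (b) is the expectation of $S$, with $R(g)$ acting on $AB'$ and $R(g)^\dagger$ acting on $A'B$. The marginal on $AB'$ is $\xi^A\otimes\xi^B$, which gives the first inequality. The second follows from (a) and Cauchy–Schwarz.

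(c) Decompose the space into irreducible subspaces and measure which one is occupied. Suppose it has dimension $d$ and carries the representation $R_i$. Choose uniformly one of the $d^2$ Weyl–Heisenberg operators $W$ on that subspace and measure it, obtaining an eigenvalue $z$. Output $f_g=z\operatorname{tr}(W^\dagger R_i(g))/d$. The operators $W$ form an orthogonal basis, so the weighted sum of effects on this subspace is $R_i(g)/d^2$. ∎

The appendix of [1] notes that inverses obstruct a representation-theoretic proof of hardness. The regrouping in (b) removes that obstruction.

### The flattening map

The function $\sigma\mapsto\mathbb E|\operatorname{tr}\sigma u|^2$ is convex and invariant under conjugation by $G$. It therefore has a minimizer $\sigma_*$ that commutes with $G$. The operator
$$C_*=\mathbb E\big[\,\overline{\operatorname{tr}(\sigma_*u)}\;u\,\big]$$
is Hermitian and commutes with $G$. Differentiating at $\sigma_*$ towards any state $\sigma$ gives $\operatorname{tr}(\sigma C_*)\ge\lambda$. Hence $w=\lambda C_*^{-1}$ satisfies $0<w\le I$. Define
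$$
\mathcal T(X)=\sigma_*\,\mathbb E\big[\operatorname{tr}(uwX)\,u^\dagger\big]. \tag{2}
$$

This map spreads out any state while changing its commutator moments by controlled factors.

**Proposition 2.**

*(a) $\mathcal T$ is completely positive, commutes with conjugation by $G$, and satisfies $\operatorname{tr}\mathcal T(X)=\lambda\operatorname{tr}X$.*

*(b) $\mathcal T^{\otimes k}(X)=\sigma_*^{\otimes k}Y$, where $Y$ commutes with $\sigma_*^{\otimes k}$ and $\|Y\|\le\|X\|_1$. In particular, $\mathcal T(\sigma)\le\sigma_*$ for every state $\sigma$.*

*(c) For every state $\xi$ on $\mathcal H^{\otimes k}$,*
$$
\lambda^{2k}\operatorname{tr}(C_k\xi)\le\operatorname{tr}\big(C_k\mathcal T^{\otimes k}(\xi)\big)\le\operatorname{tr}(C_k\xi).
$$

The proof is in Appendix A.

## 3. Amplitude estimation is $c$-copy hard when $\kappa_c$ is small

We first reduce a many-versus-one test to Task 1. In this step $\mathcal U$ is any finite set of unitaries, and $g$ is uniform in $\mathcal U$.

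For a state $\sigma$, write $\|A\|_\sigma^2=\operatorname{tr}(\sigma^{1/2}A\sigma^{1/2}A^\dagger)\le\|A\|^2$. Define the *visibility*
$$
v_c(\sigma)=\sup\ \mathbb E_g\sum_s\Big|\operatorname{tr}\Big[M_s\bigotimes_{i=1}^k\sigma^{1/2}g^{e_i}\sigma^{1/2}\Big]\Big|,
$$
where the supremum is over $1\le k\le c$, signs $e\in\{\pm1\}^k$, and POVMs $\{M_s\}$.

Define probabilities $p_s$ and states $\xi_s$ by $p_s\xi_s=(\sigma^{1/2})^{\otimes k}M_s(\sigma^{1/2})^{\otimes k}$. The quantity in the supremum then equals
$$
\sum_sp_s\,\mathbb E_g\big|\operatorname{tr}[\xi_s(g^{e_1}\otimes\dots\otimes g^{e_k})]\big|,\qquad\text{with }\sum_sp_s\xi_s=\sigma^{\otimes k}. \tag{3}
$$

**Lemma 3 (Reduction to testing).** *If $\mathbb E_g\|g\|_\sigma^2\ge\theta>0$, then*
$$N_c(\mathcal U,\theta/30)\ge\frac{\theta^2}{70\cdot2^c\,v_c(\sigma)}.$$

*Proof.* Write $v=v_c(\sigma)$ and $t_g=\operatorname{tr}\sigma g$. Decompose $g=A_1+iA_2$ into Hermitian contractions, and choose $A\in\{A_1,A_2\}$ with $\|A\|_\sigma^2\ge\|g\|_\sigma^2/2$. The null hypothesis is $\sigma$, and the alternatives are the states
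$$
\rho_g=\sigma+\tfrac12\sigma^{1/2}\big(A-\operatorname{tr}(\sigma A)I\big)\sigma^{1/2}.
$$
They satisfy $|\operatorname{tr}g\rho_g|\ge\operatorname{tr}A\rho_g\ge\frac14\|g\|_\sigma^2-\frac32|t_g|$.

Call $g$ *good* if $\|g\|_\sigma^2\ge\theta/2$ and $|t_g|\le\theta/64$. The one-outcome POVM shows that $\mathbb E|t_g|\le v$. So $g$ is good with probability at least $\theta/2-64v/\theta$.

For good $g$, the amplitudes of $g$ in $\rho_g$ and $\sigma$ differ by at least $11\theta/128>2\theta/30$. The transcripts of a correct protocol on these two states are therefore at total variation distance at least $1/3$.

For the opposite bound, write
$$\rho_g=\beta\sigma+\sigma^{1/2}(zg+\bar zg^\dagger)\sigma^{1/2},\qquad 0<\beta\le\tfrac32,\quad|z|=\tfrac14 .$$
Expand $\rho_g^{\otimes c}=\beta^c\sigma^{\otimes c}+Z_g$. Each term of $Z_g$ has $k\ge1$ factors containing $g^{\pm1}$, and a coefficient of modulus at most $(3/2)^{c-k}4^{-k}$. These bounds sum to at most $2^c$. The remaining factors $\sigma$ can be absorbed into the measurement. Hence, for every POVM,
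$$\mathbb E_g\sum_s|\operatorname{tr}M_sZ_g|\le2^cv .$$
Moreover $|\beta^c-1|=|\operatorname{tr}Z_g|\le\sum_s|\operatorname{tr}M_sZ_g|$. So the total variation distance in one round is at most $2^cv$ on average over $g$.

Pad a protocol using $N$ copies to $N$ rounds of $c$ copies. Consider the hybrids in which the first $j$ rounds receive $\sigma$ and the rest receive $\rho_g$. Consecutive hybrids differ in one round, and the history before that round is independent of $g$. The average distance between the full transcripts is thus at most $N2^cv$.

We conclude that $\theta/2-64v/\theta\le3N2^cv$. Since $\theta\le1$ and $64\le32\cdot2^cN$, the claim follows. ∎

Now let $\mathcal U=G$. We bound the visibility in two ways.

**Proposition 4.** *$v_c(\sigma_*)\le\lambda^{1/8}$ for every $c$.*

*Proof.* Fix $k$, $e$ and $\{M_s\}$. By taking adjoints we may assume $e_1=1$. Put
$$\tau=\sigma_*^{\otimes(k-1)},\qquad X_g=\sigma_*^{1/2}g\sigma_*^{1/2},\qquad B_g=\bigotimes_{i\ge2}g^{e_i}.$$
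For suitable phases $f_g(s)$, the operator $F_g=\sum_sf_g(s)\operatorname{tr}_1[M_s(X_g\otimes I)]$ satisfies
$$
V_g:=\sum_s\big|\operatorname{tr}[M_s(X_g\otimes\tau^{1/2}B_g\tau^{1/2})]\big|=\operatorname{tr}(F_g\tau^{1/2}B_g\tau^{1/2})\le\|F_g\|_\tau .
$$
The last step is Cauchy–Schwarz, with $\|B_g\|_\tau\le1$.

Define a POVM on $\mathcal H\otimes\mathcal H$ by $P_{ss'}=\langle\Omega_\tau|M_s\otimes\bar M_{s'}|\Omega_\tau\rangle$, where $\Omega_\tau$ joins the last $k-1$ factors of the two measurements. By (1),
$$
V_g^2\le\langle\Omega_\tau|F_g\otimes\bar F_g|\Omega_\tau\rangle\le\sum_{s,s'}\big|\operatorname{tr}[P_{ss'}(X_g\otimes\bar X_g)]\big|.
$$
As in (3), the last sum equals $\sum_op_o|\operatorname{tr}[\xi_o(g\otimes\bar g)]|$ for an ensemble with mean $\sigma_*\otimes\bar\sigma_*$. Apply Lemma 1(b) to $R(g)=g\otimes\bar g$, with $B$ trivial. Jensen's inequality then gives
$$\mathbb E_gV_g^2\le\big(\operatorname{tr}[C_R(\sigma_*\otimes\bar\sigma_*)]\big)^{1/4}=\lambda^{1/4}.\qquad∎$$

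The second bound detects the exact number of copies. Its null state is obtained by flattening.

**Proposition 5.** *Suppose $m_k(\sigma)\le\delta$ for all $k\le c$, and let $\sigma'=\mathcal T(\sigma)/\lambda$. Then*
$$\mathbb E_g\|g\|_{\sigma'}^2\ge\lambda,\qquad v_c(\sigma')\le(\lambda^{-7c}\delta)^{1/12}.$$

*Proof.* The twirl $\mathcal P(X)=\mathbb E_g\,gXg^\dagger$ is an orthogonal projection, and its range contains the unit vector $\sigma_*^{1/2}$. Proposition 2(b) and operator monotonicity of the square root give $\sigma_*^{1/2}\ge\sqrt\lambda\,\sigma'^{1/2}$. Hence
$$
\mathbb E_g\|g\|_{\sigma'}^2=\|\mathcal P(\sigma'^{1/2})\|_2^2\ge\big(\operatorname{tr}\sigma_*^{1/2}\sigma'^{1/2}\big)^2\ge\lambda .
$$

Next let $V$ be an expression of the form (3) for $\sigma'$. Order the factors so that the $k_+$ positive signs precede the $k_-$ negative ones. Let $\xi_s^+$ and $\xi_s^-$ be the marginals of $\xi_s$ on these two groups, and set
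$$
r(s,s')=\operatorname{tr}\big[C_k\,\mathcal T^{\otimes k}(\xi_s^+\otimes\xi_{s'}^-)\big]\ge0 .
$$
Lemma 1(b), Jensen's inequality and the lower bound in Proposition 2(c) give
$$
V^4\le\sum_sp_s\operatorname{tr}[C_k(\xi_s^+\otimes\xi_s^-)]\le\lambda^{-2k}\sum_sp_s\,r(s,s). \tag{4}
$$
The two marginals in (4) are correlated through $s$. For independent outcomes, two uses of the upper bound in Proposition 2(c) give
$$
\sum_{s,s'}p_sp_{s'}\,r(s,s')=\operatorname{tr}\big[C_k\mathcal T(\sigma')^{\otimes k}\big]\le m_k(\sigma')\le\lambda^{-k}\delta. \tag{5}
$$

It remains to compare these two averages. By Proposition 2(b), there are contractions $Y_s$ and $Z_{s'}$ with
$$
r(s,s')=\mathbb E_u\Big[\operatorname{tr}\big(\sigma_*^{\otimes k_+}Y_s\,u^{\otimes k_+}\big)\,\operatorname{tr}\big(\sigma_*^{\otimes k_-}u^{\otimes k_-}Z_{s'}\big)\Big].
$$
Use the inner products $\langle A,B\rangle=\operatorname{tr}(\sigma_*^{\otimes k_\pm}A^\dagger B)$, modulo null vectors. Then
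$$r(s,s')=\langle Y_s^\dagger,\mathcal CZ_{s'}\rangle,\qquad\mathcal C=\mathbb E_u\,|u^{\otimes k_+}\rangle\langle(u^\dagger)^{\otimes k_-}| .$$
All vectors here have norm at most one, so $\|\mathcal C\|_1\le1$. Lemma B.1 now bounds $\sum_sp_sr(s,s)$ by the cube root of (5). Substituting into (4) gives $V^4\le(\lambda^{-7k}\delta)^{1/3}$. ∎

*Proof of Result 1(ii).* Since $\sigma_*$ commutes with $G$, we have $\|g\|_{\sigma_*}=1$. Lemma 3 with $\theta=1$ and Proposition 4 give the first bound.

For the second, apply Proposition 5 to a state attaining $\kappa_c$. Then use Lemma 3 with $\theta=\lambda$, noting that $2+7c/12\le3c$.

If $\sigma$ commutes with $G$, then so does $\sigma'$ by Proposition 2(a). In that case we may take $\theta=1$. ∎

## 4. Amplitude estimation is $c$-copy efficient when $\kappa_c$ is large

Lemma 1(c) lets us estimate $\mathbb E_u[\operatorname{tr}(ug\rho)^k]$ for all $g$ at once. If the commutators are scalar $k$-th roots of unity, this is $\operatorname{tr}(g\rho)^k$, as in the Bell measurement of [1]. For a general group, the terms of the average may cancel. We prevent this by processing each copy before the joint measurement.

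### The measurement

Call a family of linear maps $\{L_g\}_{g\in G}$ *realizable* if $L_g=\sum_sf_g(s)\mathcal I_s$ for a single quantum instrument $\{\mathcal I_s\}$ and weights $|f_g(s)|\le1$. Only the weights depend on $g$. Realizable families are closed under composition and tensor products.

Let $\omega$ be a known state and $h$ a known unitary. The following families are realizable.

1. $X\mapsto(X-\operatorname{tr}(X)\omega)/2$. Toss a fair coin. Either keep the input with weight $+1$, or replace it by $\omega$ with weight $-1$.

2. $X\mapsto g^\dagger\mathcal T(gX)$. Apply the Kraus operator $w^{1/2}$, giving weight zero to the other outcome. Prepare $\Omega_{\sigma_*}$. Measure the input together with the second half of this state, using Lemma 1(c) for $g\otimes\bar g$. By (1), the weighted output is $\sigma_*\mathbb E[\operatorname{tr}(ugwX)(ug)^\dagger]$, as required.

3. $X\mapsto Xh/2$. Use the Kraus operators $(I+zh^\dagger)/\sqrt8$ with weights $z\in\{\pm1,\pm i\}$.

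Put $\Delta=(\rho-\omega)/2$. Apply steps 1–3 to each of $k$ copies, using a unitary $h_i$ on copy $i$. Then measure all $k$ outputs using Lemma 1(c) for $g^{\otimes k}$. For every $g$, this gives an estimator of modulus at most one with mean $2^{-k}S_g(\mathbf h)$, where
$$
S_g(\mathbf h)=\operatorname{tr}\Big[C_k\bigotimes_{i=1}^k\mathcal T(g\Delta)\,h_i\Big].
$$
Set $y_g(u)=\operatorname{tr}(uwg\Delta)$, so that $|y_g|\le1$, and set
$$\gamma=\kappa_c(\lambda\varepsilon/2)^{2c}.$$

**Lemma 6.**

*(a) For all $k$ and $\mathbf h$, we have $|S_g(\mathbf h)|\le\mathbb E_u|y_g(u)|\le1$.*

*(b) If $|\operatorname{tr}g(\rho-\omega)|>\varepsilon$, then $\mathbb E_{\mathbf h}|S_g(\mathbf h)|\ge\gamma$ for some $k\le c$, where $h_1,\dots,h_k$ are independent random commutators.*

*Proof.* By (2), $\mathcal T(g\Delta)=\sigma_*Y$ with $Y=\mathbb E[y_g(u)u^\dagger]$. Part (a) follows from $|S_g|\le\|Y\|^k\le\|Y\|\le\mathbb E|y_g|$.

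For (b), note that $\sigma_*YY^\dagger$ is positive, because $\sigma_*$ commutes with $G$. Its trace $t$ satisfies
$$t\ge|\operatorname{tr}\sigma_*Y|^2=\lambda^2|\operatorname{tr}g\Delta|^2\ge(\lambda\varepsilon/2)^2 .$$
So $\sigma=\sigma_*YY^\dagger/t$ is a state, and $m_k(\sigma)\ge\kappa_c$ for some $k\le c$. Since $Y^\dagger=\mathbb E_h[\overline{y_g(h)}\,h]$,
$$
\mathbb E_{\mathbf h}|S_g(\mathbf h)|\ \ge\ \Big|\mathbb E_{\mathbf h}\Big[S_g(\mathbf h)\prod_i\overline{y_g(h_i)}\Big]\Big|\ =\ t^k\,m_k(\sigma)\ \ge\ \gamma.\qquad∎
$$

**Protocol 1.** Let $\Lambda=\log(2cD|G|/\gamma)$. Start from $\omega=I/D$ and repeat the following steps.

1. For each $k\le c$, draw $O(\Lambda/\gamma)$ tuples $\mathbf h$ of $k$ random commutators. For each tuple, estimate all $S_g(\mathbf h)$ to within $\gamma/8$.
2. If every estimate has modulus below $3\gamma/8$, output the values $\operatorname{tr}(g\omega)$ and stop. Otherwise fix a $g$ whose estimate reaches this threshold.
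3. Draw $O(\Lambda/\gamma)$ random commutators $u$. For each, write $uwg=O_1+iO_2$ with $O_1,O_2$ Hermitian. Estimate $\operatorname{tr}O(\rho-\omega)$ for $O=\pm O_1,\pm O_2$ to within $\gamma/24$, using single copies.
4. Take the $O$ with the largest estimate. Replace $\omega$ by $\omega'\propto\exp(\ln\omega+\eta O)$, where $\eta=\gamma/12$.

Abort after $1+288\gamma^{-2}\ln D$ iterations.

### Sample complexity

*Proof of Result 1(i).* Suppose that some $g$ has $|\operatorname{tr}g(\rho-\omega)|>\varepsilon$. By Lemma 6, a random tuple of the right length has $|S_g(\mathbf h)|\ge\gamma/2$ with probability at least $\gamma/2$. So step 1 finds such a tuple with high probability, and the protocol does not stop with a wrong answer.

If the protocol continues, the chosen $g$ satisfies $\mathbb E|y_g|\ge\gamma/4$ by Lemma 6(a). A random $u$ then has $|y_g(u)|\ge\gamma/8$ with probability at least $\gamma/8$. With high probability, some candidate in step 3 therefore has $\operatorname{tr}O(\rho-\omega)\ge\gamma/6$. The selected candidate then has $\operatorname{tr}O(\rho-\omega)\ge\eta$.

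The Golden–Thompson inequality [17] and Hoeffding's lemma give
$$\ln\operatorname{tr}e^{\ln\omega+\eta O}\le\ln\operatorname{tr}(\omega e^{\eta O})\le\eta\operatorname{tr}(\omega O)+\eta^2/2 .$$
Each update thus lowers the relative entropy of $\rho$ with respect to $\omega$ by at least $\eta^2/2=\gamma^2/288$. This relative entropy starts at no more than $\ln D$, so the protocol stops before it aborts.

By Hoeffding's inequality, $O(4^c\Lambda/\gamma^2)$ repetitions suffice for each tuple and each candidate. With large enough constants, a union bound over $G$ and over all draws and iterations makes the total failure probability at most $1/3$.

The number of copies is $O(c^24^c\Lambda^3\gamma^{-5})$. Finally, $\lambda\ge\kappa_c^2$ gives $\gamma\ge(\varepsilon\kappa_c/2)^{5c}$, which yields the stated bound. ∎

## 5. Conclusion and outlook

The degree of a finite group of observables is the least $c$ for which every state has a non-negligible commutator moment of order at most $c$, in the sense of Result 1. The hierarchy of [1] is the special case of scalar commutators. For groups, this also answers the question of [9] at the level of sample complexity: whenever any $c$-copy protocol is efficient, Protocol 1 is efficient with the same $c$.

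Three questions remain.

- We have not optimized the exponents. When the hardest state does not commute with $G$, our lower bound uses precision $\lambda/30$. We do not know whether constant precision always suffices.
- For general groups our criterion is analytic. We do not know whether every irreducible group with large $\lambda$ is induced, from a subgroup of small index, by a Weyl–Heisenberg representation tensored with one of small dimension.
- The gate cost of Protocol 1 depends on the cost of decomposing tensor powers into irreducible representations. It would be useful to know for which groups it is polynomial.

## Appendix

### A. Proofs deferred from the main part

*Proof of Proposition 2.* The trace identity follows from $\operatorname{tr}\mathcal T(X)=\operatorname{tr}(C_*wX)$. Covariance follows from the conjugation invariance of $u$, $w$ and $\sigma_*$.

Part (b) follows from (2) with
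$$Y=\mathbb E\Big[\operatorname{tr}\Big(\big(\textstyle\bigotimes_iu_iw\big)X\Big)\textstyle\bigotimes_iu_i^\dagger\Big],$$
where the $u_i$ are independent commutators.

To prove complete positivity, let $G$ act on matrices by conjugation. This is the representation $g\otimes\bar g$. Decompose it orthogonally into irreducible subspaces $V_\mu$, with dimensions $d_\mu$ and Hilbert–Schmidt orthonormal bases $\mathcal B_\mu$. In coordinates, Lemma 1(a) reads
$$\mathbb E[u_{ik}\bar u_{jl}]=\sum_\mu d_\mu^{-2}\sum_{B\in\mathcal B_\mu}B_{ij}\bar B_{kl}.$$
Contract this with $X_{jl}$ and use the inversion invariance of $u$ to get
$$\mathbb E[\operatorname{tr}(uX)u^\dagger]=\sum_\mu d_\mu^{-2}\sum_{B\in\mathcal B_\mu}BXB^\dagger .$$
Since $w$ and $\sigma_*$ commute with $G$, it follows that
$$
\mathcal T=\sum_\mu d_\mu^{-2}\mathcal E_\mu,\qquad
\mathcal E_\mu(X)=\sum_{B\in\mathcal B_\mu}K_BXK_B^\dagger,\qquad K_B=\sigma_*^{1/2}Bw^{1/2}.
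$$
This completes (a). Completeness of the basis also gives $\sum_\mu\mathcal E_\mu(X)=\operatorname{tr}(wX)\sigma_*$.

For (c), covariance shows that $(\mathcal T^\dagger)^{\otimes k}(C_k)$ commutes with every $g^{\otimes k}$. It is therefore block diagonal over the isotypic components, as is $C_k$. So we may assume that $\xi$ is supported on one component, of type $\nu$. Then $\operatorname{tr}(C_k\xi)=d_\nu^{-2}$.

For $\boldsymbol\mu=(\mu_1,\dots,\mu_k)$, put
$$\mathcal E_{\boldsymbol\mu}=\bigotimes_i\mathcal E_{\mu_i},\qquad V_{\boldsymbol\mu}=\bigotimes_iV_{\mu_i},\qquad d_{\boldsymbol\mu}=\prod_id_{\mu_i},\qquad q_{\boldsymbol\mu}=\operatorname{tr}\mathcal E_{\boldsymbol\mu}(\xi).$$
We have $\sum q_{\boldsymbol\mu}\le1$ and $\sum q_{\boldsymbol\mu}d_{\boldsymbol\mu}^{-2}=\lambda^k$.

The map $B_1\otimes\dots\otimes B_k\otimes v\mapsto(K_{B_1}\otimes\dots\otimes K_{B_k})v$ intertwines the actions of $G$. Hence $\mathcal E_{\boldsymbol\mu}(\xi)$ is supported on types $\nu'$ that occur in $V_{\boldsymbol\mu}\otimes V_\nu$. For each such type, $V_\nu$ also occurs in $\bar V_{\boldsymbol\mu}\otimes V_{\nu'}$. Thus
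$$d_\nu/d_{\boldsymbol\mu}\le d_{\nu'}\le d_\nu d_{\boldsymbol\mu}.$$
By Lemma 1(a),
$$
d_\nu^{-2}\sum_{\boldsymbol\mu}q_{\boldsymbol\mu}d_{\boldsymbol\mu}^{-4}\ \le\ \operatorname{tr}\big(C_k\mathcal T^{\otimes k}(\xi)\big)\ \le\ d_\nu^{-2}\sum_{\boldsymbol\mu}q_{\boldsymbol\mu}.
$$
The sum on the right is at most $1$. The sum on the left is at least $\lambda^{2k}$ by Cauchy–Schwarz. ∎

*Proof of Result 2.* If $d<\infty$, the operators $g^{\otimes d}$ commute for all strings $g$. As in [1], measuring them jointly estimates each $\operatorname{tr}(g\rho)^d$ to within $\varepsilon^d$ in $O(n\varepsilon^{-2d})$ rounds. This determines the amplitudes to within $\varepsilon$.

For hardness, we apply Lemma 3 with $\sigma=I/D$ and $\theta=1$. Fix $k\le c<d$ and signs $e$. Put $V(a)=\bigotimes_{i=1}^ka^{e_i}$, and let $\Gamma$ be the compact group generated by $\{V(a):a\in\mathcal A\}$.

Suppose that $V(a)$ and $V(b)$ commute. Then every tensor factor of their commutator is scalar. Each factor is conjugate to $aba^\dagger b^\dagger$, so this commutator is a scalar $k$-th root of unity. Since $k<d$, this fails for some pair, and $\Gamma$ is nonabelian. The operator $J$ of its defining representation therefore has normalized trace $\beta<1$.

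On single-site operators, define $\Phi(X)=\mathbb E_aV(a)XV(a)^\dagger$ and $\Psi=\Phi^\dagger\Phi$. Then $0\le\Psi\le\mathrm{id}$ for the Hilbert–Schmidt inner product. Because $I\in\mathcal A$, the fixed space of $\Psi$ is the commutant of $\Gamma$. The projection onto this space is the Haar twirl $\mathcal P$ over $\Gamma$.

Choose $0<\alpha<1-\beta$, and then choose $j\ge1$ with $\Psi^j\le\mathcal P+\alpha\,\mathrm{id}$. Neither choice depends on $n$. For a pure state $\xi$ on the $k$ copies and a uniform string $g$,
$$
\mathbb E_g|\operatorname{tr}\xi V(g)|^2=\langle\xi,\Phi^{\otimes n}\xi\rangle\le\langle\xi,(\Psi^j)^{\otimes n}\xi\rangle^{1/(2j)}\le\Big(\sum_{S\subseteq[n]}\alpha^{n-|S|}\langle\xi,\mathcal P^{\otimes S}\xi\rangle\Big)^{1/(2j)} .
$$
The first inequality uses Cauchy–Schwarz and then Jensen's inequality for the spectral measure of $\Psi^{\otimes n}$.

Lemma 1(b) for the group $\Gamma^S$ gives $\langle\xi,\mathcal P^{\otimes S}\xi\rangle\le\operatorname{tr}(\xi J^{\otimes S})$. The sum over $S$ is therefore at most $\operatorname{tr}[\xi(J+\alpha I)^{\otimes n}]$.

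Refining a POVM to rank one can only increase (3), and it makes every $\xi_s$ pure. These states average to the maximally mixed state. By Jensen's inequality, (3) is at most $(\beta+\alpha)^{n/(4j)}$. There are finitely many pairs $(k,e)$, so $v_c(I/D)=2^{-\Omega(n)}$, and Lemma 3 finishes the proof. ∎

### B. A technical lemma

**Lemma B.1.** *Let $p$ be a probability distribution on a finite set. Suppose $r(s,s')=\langle x_s,\mathcal Cy_{s'}\rangle\ge0$, where $\|x_s\|\le1$, $\|y_s\|\le1$ and $\|\mathcal C\|_1\le1$. Then*
$$
\sum_sp_s\,r(s,s)\le\Big(\sum_{s,s'}p_sp_{s'}\,r(s,s')\Big)^{1/3}.
$$

*Proof.* Let $X$ and $Y$ have columns $\sqrt{p_s}\,x_s$ and $\sqrt{p_s}\,y_s$. Put $M=X^\dagger\mathcal CY$, and let $t_i$ be its singular values.

Hölder's inequality for Schatten norms holds for all positive exponents, by Horn's inequality for the singular values of a product [17]. It gives $\|M\|_{1/2}\le\|X\|_2\|\mathcal C\|_1\|Y\|_2\le1$, that is, $\sum_it_i^{1/2}\le1$.

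Since $0\le r\le1$, we also have $\sum_it_i^2\le\sum_{s,s'}p_sp_{s'}r(s,s')$. Hence
$$
\sum_sp_s\,r(s,s)=\operatorname{tr}M\le\sum_it_i\le\Big(\sum_it_i^{1/2}\Big)^{2/3}\Big(\sum_it_i^2\Big)^{1/3},
$$
which proves the claim. ∎
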